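\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{Measuring Content-Aware Freshness at the Destination Without a Source Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The age of changed information was proposed because a destination cannot observe content-aware metrics such as the age of incorrect information (AoII) and the age of synchronization (AoS). In this paper, we study how accurately the destination can estimate their averages over $n$ slots. The source is an arbitrary unknown sequence, the channel is memoryless with a known success probability $p$, the destination holds the last delivered value, and transmissions are decided from what the destination knows. Under the zero-wait policy, the minimax root-mean-square error for either metric is $\Theta(n^{-1/2})$ if $p>1/5$, $\Theta(\sqrt{\ln n/n})$ if $p=1/5$, and $n^{-\alpha+o(1)}$ if $p<1/5$, where $\alpha\in(0,1/2)$ has a single-letter formula. We then consider all policies whose waiting times for a delivery have uniformly geometric tails. None that ignores content improves on these rates. Policies that react to content, however, separate the two metrics. Rare pauses after a detected change make the AoS measurable at rate $n^{-1/2}$ for every $p$, whereas no policy in the class achieves this for the AoII when $p\le1/7$.
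\end{abstract}

\section{Introduction}

A status update system is useful only while its destination is well informed, so its operator needs to know how stale the destination has been. The age of information (AoI) \cite{kaul} is easy to measure, since it depends only on time stamps. It does not say whether the source has moved in the meantime. The age of synchronization (AoS) \cite{zhong} counts the time since the first undelivered change, and the age of incorrect information (AoII) \cite{maatouk} counts the time for which the held value has been wrong. Both depend on source values that never reach the destination.

This obstacle led Lin, Wang, Xu, Sun and Chen to the age of changed information (AoCI) \cite{lin}, which is computed from delivered updates alone. Their journal paper \cite{wang} sets aside both the AoS and the AoII on the ground that the destination cannot compute them. The usual remedy is a source model. For a known Markov source, the destination can work with the expected AoII \cite{cosandal,zanni}. Unknown parameters have been learned for symmetric Markov sources \cite{kriouile} and for Poisson changes \cite{cho}. These guarantees hold only within the assumed model. The closest model-free results concern lossy population recovery \cite{dvir,moitra}, where the probability of the all-zero string is estimated from independent, partially erased strings. Polyanskiy, Suresh and Wu \cite{psw} showed that this problem has a phase transition when half of the symbols are erased; see also \cite{dos}. To our knowledge, no minimax rate was known for measuring the AoII or the AoS without a model.

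In this paper, we ask how well the destination can estimate the average AoII and AoS that it has actually experienced, for an arbitrary source and a known memoryless channel. Under the zero-wait policy, the critical success probability turns out to be $1/5$. Above it, an AoCI-like counter whose reset is replaced by a change of sign is rate-optimal. We also find the exact order of the error at $1/5$ and its exact exponent below $1/5$. The upper bounds extend, up to a factor $n^{o(1)}$, to the AoCI threshold policy of \cite{lin} once rare probing bursts are added. The lower bounds extend to every content-blind policy with geometric waiting times. Finally, we show that waiting after a detected change, which is the characteristic action of the policy in \cite{lin}, can remove the barrier for the AoS. For the AoII and success probability at most $1/7$, no destination-driven policy with geometric waiting times can remove it.

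We borrow from \cite{dvir,moitra,psw} the use of signed product estimators and of the three-lines theorem, and from \cite{psw,pw} the duality between estimators and two-point lower bounds. Their rates do not apply here, because we observe a single sequence through overlapping windows, long windows are discounted by the policy, and the policy can alter the quantity being estimated.

Section II describes the system and the estimation problem. Section III presents the estimators, the converses and the role of changed information. Section IV concludes, and the proofs are in the Appendix.

\section{System Overview}

\subsection{System Model}

We use the slotted system of \cite{lin}, but drop the Markov assumption. The source is an arbitrary sequence $x_0,x_1,\ldots$ over a finite or countable alphabet with at least two symbols. Random sources independent of the channel and of the policy's randomness are covered by conditioning. The channel states $h_1,h_2,\ldots$ are independent with $\Pr(h_t=1)=p\in(0,1)$, and we write $q=1-p$. The action $a_t=1$ means that the sensor samples and sends $x_t$. Slot $t$ is a \emph{delivery} if $d_t=a_th_t=1$. We set $d_0=h_0=1$.

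All policies are destination-driven: $a_t$ is a function of the times and contents of earlier deliveries and of independent random seeds $\xi_1,\ldots,\xi_t$ known to the destination. A policy is \emph{content-blind} if it does not use the contents. Let $\F_t$ be generated by the seeds and channel states up to slot $t$. The destination can compute
\[
Q_u(k)=\Pr(d_{u+1}=\cdots=d_{u+k}=0\mid\F_u).
\]
The policy has \emph{tail rate} $\rho$ if, for some constant $C$,
\begin{equation}
Q_u(k)\le C\rho^k\quad\text{for all }u,\ k\text{ and all sources}.\label{tail}
\end{equation}
It is \emph{regular} if it has a tail rate $\rho<1$. Necessarily $\rho\ge q$. The zero-wait policy $a_t\equiv1$ and all threshold policies on the AoI or the AoCI have tail rate $q$.

A policy is \emph{probing} if there is $\varepsilon\in(0,1)$ such that, after each delivery $u$, it draws from $\xi_{u+1}$ an integer $L_u\ge0$ with $\Pr(L_u\ge k)=\varepsilon/(k(k+1))$ for $k\ge1$, and transmits in slots $u+1,\ldots,u+L_u$. The zero-wait policy is trivially probing. Adding such bursts to a threshold policy keeps its tail rate $q$ and overrides it in an expected fraction at most $\varepsilon$ of the slots.

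\subsection{Freshness Metrics}

Ages are evaluated at the end of a slot and counted from zero. Let $U(t)$ be the last delivery up to slot $t$. The destination holds $x_{U(t)}$, and its AoI is $\delta_t=t-U(t)$. The AoCI is the time since the last delivery whose content differed from that of the preceding delivery. The AoII and the AoS are
\begin{align*}
I_t&=t-\max\{s\le t:x_s=x_{U(t)}\},\\
S_t&=\#\{s\in(U(t),t]:x\text{ is not constant on }[U(t),s]\}.
\end{align*}
Both lie in $[0,\delta_t]$. On the event $U(t)=u$,
\begin{equation}
I_t=\sum_{s=u+1}^t\prod_{i=s}^t\one\{x_i\ne x_u\},\qquad
\delta_t-S_t=\sum_{s=u+1}^t\prod_{i=u+1}^s\one\{x_i=x_u\}.\label{rep}
\end{equation}

\subsection{Problem Formulation}

Let $A_n$ be either $\frac1n\sum_{t=1}^nI_t$ or $\frac1n\sum_{t=1}^nS_t$. An estimator $\hat A_n$ may use $p$, the policy, and the seeds and deliveries up to slot $n$. For a given policy, we seek the minimax error
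\begin{equation}
R_n=\inf_{\hat A_n}\ \sup_x\ \bigl(\E(\hat A_n-A_n)^2\bigr)^{1/2}.
\end{equation}
Statements about $R_n$ hold for both metrics. We write $R_n^{\rm AoII}$ or $R_n^{\rm AoS}$ when they differ. Constants may depend on $p$ and the policy, but not on $n$, the source or the alphabet. All lower bounds use binary sources.

\section{Estimator and Updating Policy Design}

\subsection{A Signed Counter for the Zero-Wait Policy}

In each slot, the AoCI is incremented and multiplied by $1$ or $0$, according to whether the update is lost, repeats the held value, or changes it. We use different multipliers. For each symbol $v$, let
\begin{equation}
W_t(v)=\begin{cases}1/2,&h_t=0,\\ q/(2p),&h_t=1,\ x_t\ne v,\\ -q/(2p),&h_t=1,\ x_t=v,\end{cases}
\end{equation}
and let $W'_t(v)$ be the same with the last two values exchanged. Then
\begin{equation}
\E W_t(v)=q\one\{x_t\ne v\},\quad \E W'_t(v)=q\one\{x_t=v\},\quad \E W_t(v)^2=\E W_t'(v)^2=\frac{q}{4p}.\label{mom}
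\end{equation}
The second moment is below one exactly when $p>1/5$. Starting from $G_0(v)=\one\{x_0=v\}$ and all other registers zero, the destination computes
\begin{align*}
G_t(v)&=qG_{t-1}(v)+h_t\one\{x_t=v\},&Z_t(v)&=W_t(v)\bigl(Z_{t-1}(v)+G_{t-1}(v)\bigr),\\
G'_t&=qG'_{t-1}+\textstyle\sum_vZ'_t(v),&Z'_t(v)&=W'_t(v)\bigl(Z'_{t-1}(v)+h_{t-1}\one\{x_{t-1}=v\}\bigr),
\end{align*}
and reports $\hat I_t=\sum_vZ_t(v)$ and $\hat S_t=\delta_t-G'_t$.

\begin{thm}\label{counter}
Under the zero-wait policy, $\E\hat I_t=\E I_t$ and $\E\hat S_t=\E S_t$ for every source and every $t$. If $p>1/5$, their time averages estimate $A_n$ with root-mean-square error $O(n^{-1/2})$. If $p=1/5$, the error is $O(\sqrt{\ln n/n})$ after products of more than $\lceil\ln n/\ln(1/q)\rceil$ multipliers are discarded.
\end{thm}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

\subsection{Minimax Rates for General Policies}

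Define the critical tail rate $\rho_c=2\sqrt{pq}$ for $p<1/2$, and $\rho_c=1$ for $p\ge1/2$. For $v=(v_0,v_1)\in\mathbb C^2$, define the norm
\[
M(v)=\sqrt{q|v_0+v_1|^2+p\|v\|_1^2}.
\]
A \emph{strip function} is a bounded continuous function on $0\le\operatorname{Re}s\le1$ that is analytic inside. A $\mathbb C^2$-valued strip function $v$ is \emph{admissible} if $\|v(s)\|_1\le1$ for $\operatorname{Re}s=0$ and $M(v(s))\le1$ for $\operatorname{Re}s=1$. Let
\begin{equation}
\Lambda(\theta)=\sup\{|v_0(\theta)|:v\text{ admissible}\},\qquad0\le\theta\le1.
\end{equation}
This quantity involves only one use of the channel.

\begin{lem}\label{exponent}
The function $\ln\Lambda$ is nonnegative, continuous and convex, with $\Lambda(0)=1$ and $\Lambda(1)=1/\rho_c$. Hence, for $\rho_c\le\rho<1$, the equation
\begin{equation}
\rho\,\Lambda(2\alpha)=1\label{alpha}
\end{equation}
has a unique solution $\alpha=\alpha(p,\rho)\in(0,1/2]$, and $\alpha<1/2$ if $\rho>\rho_c$. With $\beta=(1-\sqrt{1-\rho^2})/\rho$,
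\begin{equation}
\alpha(p,\rho)\ge\frac{\ln(1/\beta)}{\ln\bigl(1+(1-\beta^2)q/p\bigr)}.\label{explicit}
\end{equation}
Moreover, $\alpha(p,q)\sim\sqrt{8p}/\ln(1/p)$ as $p\to0$.
\end{lem}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

The next theorem allows the policy to depend on content in any way.

\begin{thm}\label{upper}
Consider a probing policy with tail rate $\rho<1$. If $\rho<\rho_c$, then $R_n=O(n^{-1/2})$. Otherwise, $R_n\le n^{-\alpha(p,\rho)+o(1)}$.
\end{thm}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

The converse uses the reverse of (\ref{tail}): for some $c>0$ and $n_0$,
\begin{equation}
\sum_{n/4\le u\le n/2}\Pr(U(u+k)=u)\ge c\,n\rho^k\quad\text{for all }k\ge1,\ n\ge n_0.\label{lowtail}
\end{equation}
Every regular policy satisfies (\ref{lowtail}) with $\rho=q$. Indeed, there is $m$ such that any $m$ consecutive slots contain a delivery with conditional probability at least $1/2$, and $\Pr(U(u+k)=u)\ge\Pr(d_u=1)q^k$.

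\begin{thm}\label{lower}
Every regular policy has $R_n=\Omega(n^{-1/2})$. Suppose that it is also content-blind and satisfies (\ref{lowtail}) for some $\rho<1$. If $\rho=\rho_c$, then $R_n=\Omega(\sqrt{\ln n/n})$. If $\rho>\rho_c$, then $R_n\ge n^{-\alpha(p,\rho)-o(1)}$.
\end{thm}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

Thus the exponent is exact for every content-blind probing policy that satisfies (\ref{tail}) and (\ref{lowtail}) with the same $\rho$. Since $q<\rho_c$ exactly when $p>1/5$, the three theorems give the following.

\begin{cor}\label{fifth}
Under the zero-wait policy,
\[
R_n=\begin{cases}\Theta(n^{-1/2}),&p>1/5,\\ \Theta(\sqrt{\ln n/n}),&p=1/5,\\ n^{-\alpha(p,q)+o(1)},&p<1/5.\end{cases}
\]
The lower bounds hold for every regular content-blind policy.
\end{cor}

For example, (\ref{explicit}) gives $\alpha(p,q)>1/4$ at $p=0.1$. For fixed $p<1/2$, the right side of (\ref{explicit}) tends to $p/(2q)$ as $\rho\to1$, which is the population recovery exponent of \cite{psw}.

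\subsection{Policies That React to Changed Information}

The AoCI threshold policy rests after it detects a change. The same action, taken with suitable probabilities, adds a small amount of staleness that exactly cancels the part of the AoS that is hard to estimate.

\begin{thm}\label{aos}
For every $p\in(0,1)$ and $\varepsilon>0$, there is a regular policy with the following properties.
\begin{enumerate}
\item It transmits in every slot, except for pauses of a fixed length that follow a delivery with changed content.
\item For every source and every $n$, its expected average AoI, AoS and AoII exceed those of the zero-wait policy by at most $\varepsilon$.
\item $R_n^{\rm AoS}=\Theta(n^{-1/2})$, with constants that depend on $p$ and $\varepsilon$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

On poor channels, no such cancellation exists for the AoII.

\begin{thm}\label{aoii}
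Let $p\le1/7$. Every regular policy, content-blind or not, satisfies
\[
R_n^{\rm AoII}\ge n^{-1/2+\kappa-o(1)},\qquad
\kappa=\frac{1}{4\ln(1+2/p)}\,\ln\frac{4q^4(1+2p)}{9p(2+p)}>0.
\]
\end{thm}
\begin{IEEEproof}See Appendix F.\end{IEEEproof}

\section{Conclusion}

We have quantified the premise behind the AoCI, namely that the destination cannot see its AoII or AoS. Under the zero-wait policy, it can estimate their averages at the parametric rate, uniformly over all sources, exactly when more than one fifth of the updates get through. At or below that level, regular content-blind policies cannot reach this rate. Pausing after a detected change restores it for the AoS on every memoryless erasure channel, while no regular policy restores it for the AoII when $p\le1/7$. We have not determined whether a content-aware policy reaches the parametric rate for the AoII when $1/7<p\le1/5$, nor the best exponent of such policies for smaller $p$. Channels with memory are also left open.

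\section*{Appendix}
\setcounter{subsection}{0}

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $\|\cdot\|_2$ is the $L^2$ norm. A \emph{cycle} consists of a delivery and the slots that precede the next delivery.

Let $g(u,t)$ be the relevant sum in (\ref{rep}). It has $t-u$ \emph{terms}. Each term is the indicator that $b_i=0$ for all $i$ in an interval $J\subseteq(u,t]$, where $b_i=\one\{x_i=x_u\}$ for the AoII and $b_i=\one\{x_i\ne x_u\}$ for the AoS. Since the AoI is known, estimating $nA_n$ is equivalent to estimating
\begin{equation}
\sum_{k\ge1}\sum_{u=0}^{n-k}\gamma_{u,k},\qquad\gamma_{u,k}=\one\{U(u+k)=u\}\,g(u,u+k).\label{target}
\end{equation}

\subsection{Proof of Theorem \ref{counter}}

Unrolling the recursions shows that each term of $\one\{U(t)=u\}g(u,t)$ is estimated by
\[
\zeta=h_u\,q^a\prod_{i\in J}W_i(x_u),\qquad a=t-u-|J|,
\]
with $W'$ in place of $W$ for the AoS. The pair $(J,a)$ determines $u$ and $t$. By (\ref{mom}), $\E\zeta$ equals $\Pr(h_u=1)q^{t-u}=\Pr(U(t)=u)$ times the indicator. This proves unbiasedness.

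Let $\sigma^2=q/(4p)$, and note that $q^2\le\sigma^2$. For two such variables, $\E\zeta\zeta'$ factors over slots. A slot in $J\cap J'$ contributes at most $\sigma^2$ in modulus. A slot in the symmetric difference $J\triangle J'$ contributes at most $q$, even if it carries the other variable's factor $h_u$, because $|\E h_iW_i|=q/2$. Therefore
\[
|\operatorname{Cov}(\zeta,\zeta')|\le2q^{a+a'+|J\triangle J'|}\sigma^{2|J\cap J'|}.
\]
Given a nonempty intersection $J\cap J'$, the two intervals are determined by four extension lengths whose sum is $|J\triangle J'|$. So the intersecting pairs with $|J|,|J'|\le K$ contribute at most $Cn\sum_{j\le K}\sigma^{2j}$ to the variance of $\sum\zeta$.

If $J\cap J'=\emptyset$, the covariance is at most $2q^{k+k'}$, where $k=t-u$ and $k'=t'-u'$, and it vanishes unless $[u,t]$ meets $[u',t']$. There are at most $n(k+k'+1)kk'$ such pairs for given $k,k'$, so they contribute $O(n)$. The total variance is thus $O(n)$ without truncation if $p>1/5$, and $O(nK)$ if $p=1/5$. For the stated $K$, truncation biases the average by at most $\sum_{k>K}kq^k=O(\ln n/n)$.

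Finally, $\gamma_{u,k}$ depends only on $h_u,\ldots,h_{u+k}$, and $\|\gamma_{u,k}\|_2\le kq^{k/2}$. Hence (\ref{target}) has standard deviation at most $\sum_k\sqrt{(2k+1)n}\,kq^{k/2}=O(\sqrt n)$. Dividing by $n$ completes the proof.

\subsection{Proof of Lemma \ref{exponent}}

Vertical translates of admissible functions are admissible, so the three-lines theorem shows that $\ln\Lambda$ is convex. The constant $(1,0)$ is admissible, so $\Lambda\ge1=\Lambda(0)$. Minimizing over $|v_1|$ gives
\[
M(v)^2\ge q(|v_0|-|v_1|)^2+p(|v_0|+|v_1|)^2\ge\rho_c^2|v_0|^2,
\]
with equality at $v^*=(1,-\max\{q-p,0\})/\rho_c$. The function $\|v^*\|_1^{s-1}v^*$ is admissible. Thus $\|v^*\|_1^{\theta-1}/\rho_c\le\Lambda(\theta)\le\rho_c^{-\theta}$, which gives $\Lambda(1)$ and continuity at both ends. A nonnegative convex function that vanishes at $0$ is strictly increasing where it is positive. The claims about (\ref{alpha}) follow.

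We next identify the dual norm of $M$. Let $Y$ equal a bit $b$ with probability $p$ and the erasure symbol $*$ otherwise. For $f\in\mathbb C^2$, the unbiased estimators of $f_b$ are $\psi(*)=z$, $\psi(b)=(f_b-qz)/p$, with $z\in\mathbb C$. Their least worst-case second moment is
\begin{equation}
N(f)^2=\min_z\max_{b\in\{0,1\}}\Bigl(|f_b|^2+\frac qp|f_b-z|^2\Bigr).\label{N}
\end{equation}
As a quotient of a norm on $\psi$, $N$ is a norm. We have $f_0v_0+f_1v_1=qz(v_0+v_1)+p\sum_b\psi(b)v_b$. Maximizing its modulus subject to $q|z|^2+p\max_b|\psi(b)|^2\le1$ gives $M(v)$. Hence $M$ and $N$ are dual norms.

To prove (\ref{explicit}), let $r^{-2}=1+(1-\beta^2)q/p$, $\omega=r^s$, and
\[
f=\Bigl(\frac{\beta+\omega}{1+\beta\omega},\ \frac{\beta-\omega}{1-\beta\omega}\Bigr).
\]
Since $\rho\ge\rho_c$, we have $\beta^2\ge p/q$, so $r\le\beta$ and $\theta=\ln\beta/\ln r\le1$. At $s=\theta$, $f=(\rho,0)$. For $|\omega|=1$, both entries have modulus one. For $|\omega|=r$,
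\[
1-|f_b|^2=\frac{(1-\beta^2)(1-r^2)}{|1\pm\beta\omega|^2}=\frac qp\,\frac{r^2(1-\beta^2)^2}{|1\pm\beta\omega|^2}=\frac qp|f_b-\beta|^2,
\]
so $N(f)\le1$. For admissible $v$, the maximum principle applied to $f_0v_0+f_1v_1$ gives $\rho|v_0(\theta)|\le1$. Hence $2\alpha\ge\theta$, which is (\ref{explicit}). For $\rho=q$ and $p\to0$, we have $\ln(1/\beta)\sim\sqrt{2p}$, and the bound is asymptotic to $\sqrt{8p}/\ln(1/p)$.

For the opposite inequality, fix $\epsilon>0$ and take instead $\ln(1/\beta)=(1+\epsilon)\sqrt{2p}$ and $r=p^{1/4}$. Define $\omega$ and $\theta$ as before, and let
\[
w=\frac{\bigl((1+\beta\omega)^2,\ -(1-\beta\omega)^2\bigr)}{2(1+\beta^2)\omega},\qquad
\|w\|_1=\frac{1+\beta^2|\omega|^2}{(1+\beta^2)|\omega|},\qquad w_0+w_1=\frac{2\beta}{1+\beta^2}.
\]
Then $\|w\|_1=1$ for $|\omega|=1$, and $M(w)^2\le1+\sqrt p$ for $|\omega|=r$. So $(1+\sqrt p)^{-s/2}w$ is admissible, and
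\[
\ln\Lambda(\theta)\ge\ln\frac{1+\beta^2}{2\beta}-\frac{\theta\sqrt p}2=(1+\epsilon)^2p-o(p)>\ln\frac1q
\]
for small $p$. Thus $\alpha(p,q)<\theta/2=(1+\epsilon)\sqrt{8p}/\ln(1/p)$.

\subsection{Proof of Theorem \ref{upper}}

It suffices to prove $R_n=O(n^{-\theta/2})$ whenever $\theta\in(0,1]$ and $\rho\Lambda(\theta)<1$. Choose $\lambda$ with $\Lambda(\theta)<\lambda<1/\rho$.

\emph{Step 1: one window.} We construct a function $\varphi_j$ of the erased version $Y$ of $b\in\{0,1\}^j$ such that, for every $b$,
\begin{equation}
|\E\varphi_j(Y)-\one\{b=0\}|\le\lambda^jn^{-\theta/2},\qquad\|\varphi_j(Y)\|_2\le\lambda^jn^{(1-\theta)/2}.\label{window}
\end{equation}
If $\theta=1$, duality gives $N((1,0))=\Lambda(1)$. We take $\varphi_j=\operatorname{Re}\prod_i\psi(Y_i)$, where $\psi$ attains (\ref{N}) for $f=(1,0)$.

For $\theta<1$, we use Calder\'on's duality theorem \cite{calderon}, \cite[Sec.~4.5]{bl}. Given two norms $X_0,X_1$ on $\mathbb C^2$, define $[X_0,X_1]_\theta(w)$ as the infimum of $\max_{l=0,1}\sup_{\operatorname{Re}s=l}X_l(f(s))$ over strip functions with $f(\theta)=w$. The theorem states that the dual norm of $[X_0,X_1]_\theta$ equals $[X_0^*,X_1^*]_\theta$. By definition, $\Lambda(\theta)$ is the norm of $(1,0)$ in the dual of $[\ell^1,M]_\theta$. So there is a strip function $f$ with $f(\theta)=(1,0)$, $\|f\|_\infty\le\lambda$ on the left boundary, and $N(f)\le\lambda$ on the right boundary.

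Let $H$ be the harmonic measure of the strip at $\theta$, which is a probability measure on the boundary. Then
\[
\one\{b=0\}=\int n^{(s-\theta)/2}\prod_{i=1}^jf_{b_i}(s)\,dH(s).
\]
The left boundary contributes at most $\lambda^jn^{-\theta/2}$ in modulus. On the right boundary, let $\psi_s$ attain (\ref{N}) for $f(s)$. The minimizer is unique by strict convexity, and hence continuous in $s$. Since erasures are independent, Minkowski's inequality shows that
\[
\varphi_j(Y)=\operatorname{Re}\int_{\operatorname{Re}s=1}n^{(s-\theta)/2}\prod_{i=1}^j\psi_s(Y_i)\,dH(s)
\]
satisfies (\ref{window}).

\emph{Step 2: all windows.} If $d_u=1$ and $L_u\ge k$, the destination sees the erased version $Y$ of the bits $b_{u+1},\ldots,b_{u+k}$. It estimates $\gamma_{u,k}$ by
\[
\zeta_{u,k}=d_u\,Q_u(k)\,\frac{k(k+1)}{\varepsilon}\,\one\{L_u\ge k\}\sum_J\varphi_{|J|}(Y_J),
\]
where $J$ runs over the $k$ terms of $g(u,u+k)$. We have $\E[\gamma_{u,k}\mid\F_u]=d_uQ_u(k)g(u,u+k)$. Also, $\F_u$, $L_u$ and the future channel states are independent. For $e_{u,k}=\zeta_{u,k}-\gamma_{u,k}$, (\ref{tail}) and (\ref{window}) therefore give
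\[
|\E[e_{u,k}\mid\F_u]|\le Ck(\rho\lambda)^kn^{-\theta/2},\qquad
\|e_{u,k}\|_2\le Ck^2(\rho\lambda)^kn^{(1-\theta)/2}+Ck\rho^{k/2}.
\]
The variable $e_{u,k}$ is $\F_{u+k}$-measurable. So, for fixed $k$, the variables $e_{u,k}-\E[e_{u,k}\mid\F_u]$ are orthogonal when their indices $u$ differ by at least $k$. Their sum has norm at most $\sqrt{2kn}\max_u\|e_{u,k}\|_2$. Consequently,
\[
R_n\le C\sum_{k\ge1}k^3\bigl((\rho\lambda)^kn^{-\theta/2}+\rho^{k/2}n^{-1/2}\bigr)=O(n^{-\theta/2}).
\]

\subsection{Proof of Theorem \ref{lower}}

We fix $x_0=0$ and give the estimator the larger observation $O$, which consists of the seeds, the channel states, and every $x_t$ with $h_t=1$, up to slot $n$. The schedule is a function of $O$.

\emph{Step 1: the parametric bound.} Let the source be i.i.d.\ uniform. Given $O$, the erased symbols are independent and uniform. If $d_u=1$ and $h_{u+1}=0$, changing $x_{u+1}$ from $x_u$ to $1-x_u$ increases $nA_n$ by at least one, whatever the other symbols are. Bessel's inequality gives
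\[
\operatorname{Var}(nA_n\mid O)\ge\tfrac14\#\{u<n:d_u=1,\ h_{u+1}=0\}.
\]
For a regular policy, the right side has mean at least $cn$. Hence $R_n\ge cn^{-1/2}$.

\emph{Step 2: a two-point inequality.} For a complex measure $\eta$ on $\{0,1\}^k$, let $\mathcal E\eta$ be its image under the erasure channel, and let $\eta(0)$ be its mass at the all-zero word. For a probability measure $\mu$ of full support, let
\[
\chi_\mu(\eta)^2=\sum_y\frac{|\mathcal E\eta(y)|^2}{\mathcal E\mu(y)}.
\]
This quantity is multiplicative under tensor products, and $\chi_\mu(\eta)\le\max|\eta/\mu|$.

Let $P_0$ and $P_1$ be source laws with independent blocks, in which block $b$ has law $\mu$ and $\mu+\nu_b$, respectively. Some symbols may be fixed at the same values under both. Suppose that $\sum_b\chi_\mu(\nu_b)^2\le1/2$. Then the $\chi^2$-divergence between the laws of $O$ is at most $e^{1/2}-1<1$. Let $\bar A=\E_0[A_n\mid O]$. An estimator with worst-case error $R$ satisfies $\E_0(\hat A_n-\bar A)^2\le R^2$. So $|\E_1(\hat A_n-\bar A)|\le\sqrt2R$ by Cauchy--Schwarz, as in the constrained risk inequality of \cite{brown}. Hence, for every policy,
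\begin{equation}
|\E_1(A_n-\bar A)|\le3R_n.\label{two}
\end{equation}

Now let the policy be regular and content-blind. Let $A'$ be the conditional mean of $A_n$ under $P_0$ given the seeds and channel states, which now determine the cycles. Since $\E_1A'=\E_0A'$, Cauchy--Schwarz gives
\[
(\E_1\bar A-\E_0\bar A)^2\le\E_0(\bar A-A')^2\le\E_0(A_n-A')^2.
\]
The cost of a cycle depends only on the symbols in it and is at most its squared length. Suppose that $P_0$ is a product over intervals of length at most $\ell_0$. Given the seeds and channel states, cycles whose indices differ by at least $\ell_0$ then have independent costs. By (\ref{tail}), the fourth powers of the cycle lengths have expected sum $O(n)$. So $\E_0(A_n-A')^2\le C\ell_0/n$, and
\begin{equation}
|\E_1A_n-\E_0A_n|\le3R_n+C\sqrt{\ell_0/n}.\label{blind}
\end{equation}

\emph{Step 3: isolating a window.} Let $e_0,e_1$ be the point masses on $\{0,1\}$ and let $D=e_0-e_1$. For a real measure $\eta$ on $\{0,1\}^k$ with $\eta(0)\ge0$, define its \emph{pattern} as
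\[
D\otimes e_0\otimes\eta\otimes D\quad\text{(AoS)},\qquad
(-D)\otimes e_1\otimes D\otimes e_0\otimes\eta\otimes D\quad\text{(AoII)}.
\]
Let every block end with the fixed word $01$, and set the symbols outside complete blocks to $0$. Suppose that each $\nu_b$ is a sum of patterns, each tensored with probability measures on the other positions of the block. Write $w(u,t)=\Pr(U(t)=u)$, which does not depend on the source. We claim that
\begin{equation}
n|\E_1A_n-\E_0A_n|\ge\sum_{\rm patterns}\eta(0)\,w(i,i+k+4),\label{iso}
\end{equation}
where $i$ is the first slot of the pattern.

The left side is the modulus of the integral of $\sum_{u<t\le n}w(u,t)g(u,t)$ against $P_1-P_0$. Expand $P_1-P_0$ into products that contain at least one pattern, with at most one in each block. A term of $g(u,t)$ depends only on the positions $\{u\}\cup J$, and for a binary source it forces $x$ to be constant on $J$. Its integral vanishes unless these positions include every factor $\pm D$, because $D$ has total mass zero. If there are two patterns, $J$ must then meet both and so contain the word $01$, and the integral again vanishes.

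Suppose that there is one pattern. For the AoS, the interval $\{u\}\cup J$ must cover it, and the factor $e_0$ forces $x=0$ on this interval. For the AoII, $J$ must contain $[i+2,i+k+4]$, and $e_0$ forces $x=0$ on $J$ and $x_u=1$. The factor $e_1$ then forces $\min J=i+2$, and so $u=i$. In both cases the integral is $\eta(0)$ times a probability, and thus nonnegative. It equals $\eta(0)$ for the term in which $u=i$ and both $J$ and $(u,t]$ end at the last slot of the pattern. Since $w(i,\cdot)$ is nonincreasing, (\ref{iso}) follows.

We may shift the block boundaries. For blocks of length $\ell=O(\ln n)$ and large $n$, every slot in $[n/4,n/2]$ occupies each position of a complete block for exactly one of the $\ell$ shifts. We choose a shift for which the right side of (\ref{iso}) is at least its average.

\emph{Step 4: the case $\rho=\rho_c$.} Here $p<1/2$. Let $a=1/(2q)$, $\pi=(a,1-a)$, $v=(a,a-1)$ and $\beta=\sqrt{p/q}=\rho a<1$. Then $\chi_\pi(v)^2=q(2a-1)^2+p=\beta^2$. Let $K=\lfloor\ln n/(4\ln(1/\beta))\rfloor$. Under $\mu$, a block has $2K+4$ independent symbols of law $\pi$, followed by $01$.

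For $1\le i,k\le K$, let $\nu_{i,k}$ be obtained from $\mu$ by substituting the pattern of $v^{\otimes k}$ from position $i$ onward. With $C_0=(1-a)^{-5}$, we have $|\nu_{i,k}|\le C_0\mu$ and $\chi_\mu(\nu_{i,k})\le C_0\beta^k$. The functions $\mathcal E\nu_{i,k}/\mathcal E\mu$ are orthogonal in $L^2(\mathcal E\mu)$. Indeed, of two distinct patterns, one has an endpoint outside the other, and the factor at that endpoint has mean zero. In every block, take
\[
\nu=\frac1{C_0\sqrt{2nK}}\sum_{i,k=1}^K\beta^{-k}\nu_{i,k}.
\]
Since $\beta^{-K}\le n^{1/4}$, $\mu+\nu$ is a probability measure for large $n$. Also, $\chi_\mu(\nu)^2\le K/(2n)$, and there are at most $n/K$ blocks. Because $\beta^{-k}a^k=\rho^{-k}$, (\ref{iso}) and (\ref{lowtail}) give
\[
|\E_1A_n-\E_0A_n|\ge\frac{1}{nC_0\sqrt{2nK}}\cdot\frac K{2K+6}\sum_{k=1}^K\rho^{-k}\,cn\rho^{k+4}\ge c\sqrt{K/n}.
\]
Inequality (\ref{blind}) with $\ell_0=1$ yields $R_n=\Omega(\sqrt{\ln n/n})$.

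\emph{Step 5: a hard measure for $\rho>\rho_c$.} Fix $\theta\in(2\alpha,1)$, so that $\rho\Lambda(\theta)>1$. Let $\chi=\inf_\mu\chi_\mu$. Since $|z|^2/t$ is jointly convex, $\chi^2$ is convex. It is also homogeneous of degree two, and $\chi(\eta)\ge\|\mathcal E\eta\|_1\ge p^k\|\eta\|_1$. So $\chi$ is a norm. For $k=1$, minimizing over $\mu$ gives $\chi=M$, and hence $\chi(v^{\otimes k})\le M(v)^k$. We claim that, for some $k$ and $\eta$,
\begin{equation}
\rho^k|\eta(0)|>\|\eta\|_1^{1-\theta}\chi(\eta)^\theta.\label{hard}
\end{equation}

Suppose not, and let $v$ be admissible. Following the standard comparison of real and complex interpolation \cite{bl}, set
\[
V(s)=e^{(s-\theta)^2}v(s)^{\otimes k},\qquad\eta_\tau=\frac1{2\pi}\int_{\mathbb R}V(\theta+\mathrm iy)e^{\mathrm i\tau y}\,dy.
\]
Moving the contour to either boundary, and using $e\sqrt\pi<2\pi$, gives $\|\eta_\tau\|_1\le e^{-\theta\tau}$ and $\chi(\eta_\tau)\le e^{(1-\theta)\tau}$. As (\ref{hard}) fails,
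\[
|\eta_\tau(0)|\le\min\{e^{-\theta\tau},\ p^{-k}e^{(1-\theta)\tau},\ \rho^{-k}\}.
\]
Fourier inversion now gives
\[
|v_0(\theta)|^k\le\int|\eta_\tau(0)|\,d\tau\le\frac1\theta+\frac{1+k\rho^{-k}\ln(1/p)}{1-\theta}.
\]
Letting $k\to\infty$ yields $\Lambda(\theta)\le1/\rho$, a contradiction.

\emph{Step 6: the case $\rho>\rho_c$.} Scale $\eta$ in (\ref{hard}) so that $\|\eta\|_1=1$ and $\eta(0)>0$. Choose $\mu_0$ such that $\sigma=\chi_{\mu_0}(\eta)$ satisfies $\sigma^\theta<\rho^k\eta(0)<1$. Let $j$ be the least integer with $\sigma^{2j}\le1/n$, and put
\[
\eta'=\operatorname{Re}\eta^{\otimes j},\qquad\mu'=\tfrac12\bigl(\mu_0^{\otimes j}+|\eta|^{\otimes j}\bigr).
\]
Then $\eta'(0)=\eta(0)^j$, $|\eta'|\le2\mu'$ and $\chi_{\mu'}(\eta')^2\le2/n$. Let $\nu$ be the pattern of $2^{-6}\eta'$, followed by $01$. Let $\mu$ equal $\mu'$ on the positions of $\eta'$, be independent and uniform on the at most five other positions of the pattern, and end with $01$. Then $|\nu|\le\mu$ and $\chi_\mu(\nu)^2\le1/(2n)$. The block length is $O(\ln n)$, so (\ref{iso}) and (\ref{lowtail}) give
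\[
|\E_1A_n-\E_0A_n|\ge\frac{c\,(\rho^k\eta(0))^j}{\ln n}\ge\frac{c\,n^{-\theta/2}}{\ln n}.
\]
Since $\theta<1$, (\ref{blind}) gives $R_n\ge cn^{-\theta/2}/\ln n$ for large $n$. Letting $\theta\downarrow2\alpha$ completes the proof.

\subsection{Proof of Theorem \ref{aos}}

\emph{The policy.} Fix $z\in(q,1)$, and let $T$ be the least positive integer with $q^{-T}-1\ge q/(p(1-z)(z-q))$. Define
\[
f_0=1,\quad f_j=pz^{j-1}\ (j\ge1),\qquad r_0=0,\quad r_{j+1}=q(r_j+f_j).
\]
Induction gives $r_j\le pqz^{j-1}/(z-q)$ for $j\ge1$. Hence
\[
\pi_j=\frac{r_j}{(1-z)z^{j-1}p^{\min\{j,2\}}(q^{-T}-1)}\in[0,1].
\]
The policy works in rounds, the first of which starts in slot $0$. A round starts at a delivery $u$, draws $L\ge1$ with $\Pr(L\ge j)=z^{j-1}$, and transmits in slots $u+1,\ldots,u+L$. If $u+L-1$ and $u+L$ are deliveries with different contents, it pauses for $T$ slots with probability $\pi_L$. In all cases, it then transmits until the next delivery, which starts a new round. This policy has tail rate $q$ and satisfies property 1.

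The expected number of pauses in $n$ slots is at most $(1-z)n$. On a common channel realization, $U(t)$ differs from its zero-wait value only between the start of a pause and the next delivery. The length of this stretch is at most $T$ plus a geometric variable, and it bounds all three ages there. So each expected average increases by at most $C(1-z)T^2$, where $C$ depends only on $p$. Since $T=O(\ln\frac1{1-z})$ as $z\to1$, property 2 holds for $z$ close to one.

\emph{Cancellation.} Let $E_k(a)=\one\{x_a=\cdots=x_{a+k}\}$ and $H(a)=p^{-1}\sum_{k\ge T}q^kE_k(a)$. Consider a cycle that starts at $a$ with a pause of $\tau\in\{0,T\}$ slots. Its sum of $\delta_t-S_t$ has mean
\[
\sum_{k\ge1}E_k(a)\sum_{i\ge k}q^{\max\{i-\tau,0\}}=q^{-\tau}H(a)+\text{a bounded function of }(x_a,\ldots,x_{a+T-1}).
\]
The identity $\one\{x_{a-1}\ne x_a\}E_k(a)=E_k(a)-E_{k+1}(a-1)$ gives
\begin{equation}
\one\{x_{a-1}\ne x_a\}H(a)=H(a)-\frac{H(a-1)}q+\frac{q^{T-1}}pE_T(a-1).\label{tele}
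\end{equation}
In a round that starts at $u$, a cycle of that round starts at $u+j$ with probability $f_j$. For $j\ge1$, it starts there with a pause with probability $r_j\one\{x_{u+j-1}\ne x_{u+j}\}/(q^{-T}-1)$. Let $\Gamma$ be the sum of $\delta_t-S_t$ over the round. By (\ref{tele}), the coefficient of $H(u+j)$ in $\E[\Gamma\mid\F_u]$ is
\[
f_j+r_j-r_{j+1}/q=0.
\]
All series converge absolutely. Therefore
\[
\E[\Gamma\mid\F_u]=\sum_{j\ge0}\lambda_j(x_{u+j},\ldots,x_{u+j+T})
\]
for known functions $\lambda_j$ with $|\lambda_j|\le Cz^j$.

\emph{The estimator.} Let $B_j$ be the event that $L\ge j+T$ and slots $u+j,\ldots,u+j+T$ are all deliveries. Its conditional probability does not depend on the source and is at least $z^{j+T}p^{T+1}$. So
\[
\hat\Gamma=\sum_{j\ge0}\frac{\one_{B_j}}{\Pr(B_j\mid\F_u)}\lambda_j(x_{u+j},\ldots,x_{u+j+T})
\]
is known at the end of the round, has the same conditional mean as $\Gamma$, and satisfies $|\hat\Gamma|\le CL$. The round lengths have uniformly bounded conditional fourth moments, and $\Gamma$ is at most the squared length. The sum of $\hat\Gamma-\Gamma$ over rounds that start before slot $n$ is thus a martingale sum with at most $n$ increments, and its $L^2$ norm is $O(\sqrt n)$.

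The destination sums $\hat\Gamma$ over the rounds completed by slot $n$. The one unfinished round adds an error of at most $C$ times the largest squared length among the first $n$ rounds, whose $L^2$ norm is also $O(\sqrt n)$. Hence $R_n^{\rm AoS}=O(n^{-1/2})$. Theorem \ref{lower} gives the matching lower bound.

\subsection{Proof of Theorem \ref{aoii}}

For a binary source, $I_t$ equals $\one\{x_{U(t)}\ne x_t\}$ times the length, up to slot $t$, of the current run of the source. The policy controls the first factor only. We show that no choice of this factor makes the product easy to estimate.

\emph{Step 1: a norm.} Let $\pi=(2/3,1/3)$, and let $\phi$ be a function on $\{0,1\}$ with mean zero and variance one under $\pi$. Then $\phi^2\le2$. Expand real functions on $\{0,1\}^k$ in the orthonormal basis $\phi_S(y)=\prod_{i\in S}\phi(y_i)$, and define the Hilbert norm
\[
\|F\|^2=\sum_Sp^{-|S|}\hat F(S)^2.
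\]
Write $\chi_\pi$ for $\chi_{\pi^{\otimes k}}$. If a real measure $\eta$ has density $\sum_Sa_S\phi_S$, then $\mathcal E\eta$ has density $\sum_Sa_S\phi_S\one\{S\text{ is not erased}\}$, whose summands are orthogonal. So $\chi_\pi(\eta)^2=\sum_Sp^{|S|}a_S^2$, and
\begin{equation}
\|F\|=\max\Bigl\{\int F\,d\eta:\chi_\pi(\eta)\le1\Bigr\}.\label{dualF}
\end{equation}
By Cauchy--Schwarz, every such $\eta$ has density at most $(1+2/p)^{k/2}$ in modulus. Also, if $F(y)$ is the mean of a function of the erased word that is bounded by $B$, then $\|F\|\le B$.

\emph{Step 2: growth.} Let $r(y)$ be the number of trailing zeros of $y$. Put
\[
\lambda_0=\frac{2(1+2p)}{9p}>1,\qquad\lambda_1=\frac2{2+p}<1.
\]
We claim that every real $F$ on $\{0,1\}^k$ satisfies
\begin{equation}
\|rF\|^2+\|F\|^2\ge c\,(\lambda_0\lambda_1)^{k/2}F(0)^2.\label{growth}
\end{equation}
Splitting a function $G$ according to its last coordinate gives
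\[
\|G\|^2=\tfrac19\|2G(\cdot,0)+G(\cdot,1)\|^2+\tfrac2{9p}\|G(\cdot,0)-G(\cdot,1)\|^2.
\]
This equals $\lambda_0\|G(\cdot,0)\|^2$ if $G(\cdot,1)=0$. By Cauchy--Schwarz, it is always at least $\lambda_1\|G(\cdot,0)\|^2$.

On $\{0,1\}^j$, define $F_j(y)=F(y0^{k-j})$ and $H_j=rF_j$, with $H_0=0$. Then $F_{j+1}(\cdot,0)=F_j$, $H_{j+1}(\cdot,0)=H_j+F_j$ and $H_{j+1}(\cdot,1)=0$. Let $\tau=\sqrt{\lambda_0/\lambda_1}$, $\beta=(\tau+1)/(\tau-1)$ and
\[
V_j=\|H_j\|^2+\tau\|H_j+\beta F_j\|^2.
\]
The two bounds above give
\[
V_{j+1}\ge\sqrt{\lambda_0\lambda_1}\,\bigl(\tau\|H_j+F_j\|^2+\|H_j+(\beta+1)F_j\|^2\bigr)=\sqrt{\lambda_0\lambda_1}\,V_j.
\]
The equality follows by expanding, since $\tau+\beta+1=\tau\beta$ and $\tau+(\beta+1)^2=\tau\beta^2$. As $V_0=\tau\beta^2F(0)^2$, this proves (\ref{growth}).

The quantity $q^4\lambda_0\lambda_1$ decreases in $p$ and equals $36288/36015>1$ at $p=1/7$. Hence $\kappa>0$.

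\emph{Step 3: the sources.} Choose $m$ such that any $m$ consecutive slots contain a delivery with conditional probability at least $1/2$. Let $k=\lfloor\ln n/\ln(1+2/p)\rfloor$. Use blocks of length $\ell=m+k+4$ of the form
\[
0\ \ 1^m\ \ y\ \ 0\ \ z\ \ 1,\qquad y\in\{0,1\}^k,\quad z\in\{0,1\},
\]
and set the symbols after the last complete block to zero. No run crosses the end of a block. Under $\mu$, $y$ has law $\pi^{\otimes k}$ and $z$ is independent and uniform.

We define the perturbations $\nu_b$ in order. Let the earlier blocks have their laws under $P_1$. Let $F^{(b)}(y)$ be the probability that the destination holds the value $1$ in the slot of $z$, when block $b$ contains $y$ and $z=0$. The word $y$ affects this event only through its erased version, so $\|F^{(b)}\|\le1$. A delivery during $1^m$ followed by $k+2$ channel failures shows that $F^{(b)}(0)\ge q^{k+2}/2$. By (\ref{growth}), for large $n$,
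\[
\|rF^{(b)}\|\ge c\,(q^4\lambda_0\lambda_1)^{k/4}\ge c\,n^\kappa.
\]
Let $\eta_b$ attain (\ref{dualF}) for $rF^{(b)}$. On the coordinates $(y,z)$, set $\nu_b=\epsilon\,\eta_b\otimes D$ with $\epsilon=1/(4\sqrt n)$ and $D=e_0-e_1$. Then $|\nu_b|\le\mu/2$ and $\chi_\mu(\nu_b)^2\le1/(4n)$. So (\ref{two}) applies.

\emph{Step 4: the bias.} Let $\Gamma_b\le\ell^2$ be the total AoII in block $b$, and let $\bar\Gamma_b=\E_0[\Gamma_b\mid O]$. The latter depends only on the observations up to the end of block $b$. For any earlier observations, $\Gamma_b-\bar\Gamma_b$ has mean zero when block $b$ has law $\mu$. Hence $\E_1(\Gamma_b-\bar\Gamma_b)$ is the integral against $\nu_b$ of its conditional mean given $(y,z)$. We evaluate this integral piece by piece.

By Step 1, applied for each value of $z$, a function of $(O,z)$ bounded by $B$ contributes at most $2\epsilon B$ in modulus. This covers $\bar\Gamma_b$, with $B=\ell^2$. The AoII in the slots before $z$ does not depend on $z$, so it contributes zero. In each of the last two slots, the AoII is a function of $(O,z)$ bounded by $2$, with one exception. If $z=0$ and the destination holds $1$ in the slot of $z$, the AoII in that slot is $2+r(y)$. The extra $r(y)$ contributes $\epsilon\int rF^{(b)}d\eta_b=\epsilon\|rF^{(b)}\|$. Therefore
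\[
\E_1(\Gamma_b-\bar\Gamma_b)\ge\epsilon\,(c\,n^\kappa-2\ell^2-8).
\]
The AoII after the last complete block is a function of $O$ and contributes nothing to $A_n-\bar A$. Summing over the $\lfloor n/\ell\rfloor$ blocks and applying (\ref{two}) gives $R_n^{\rm AoII}\ge c\,n^{\kappa-1/2}/\ln n$ for large $n$, which proves the theorem.

\end{document}
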